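# Repeated Labels for Density-Ratio Deferral: A Sharp Threshold at the Inverse Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Soen, Thobaben, Jaldén and Nock derive post-hoc deferral rules from the density ratio of two *ideal distributions*. Their marginal ideals give the optimal rule at every deferral cost, but cannot be estimated without bias from one label per input. They therefore train with joint ideals, which leaves a gap in their regret bound. We determine how far this gap can be closed with $k$ labels per input. For task losses in $[0,1]$ and temperature $\gamma\to0$, there is a sharp threshold at $k=1/\gamma$. With a fixed fraction fewer labels, no algorithm can sample from the marginal ideal in the worst case, and every density-ratio loss at that temperature has constant worst-case regret. Above the threshold, the number of labels needed for error $\delta$ in either task is
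$$\frac1\gamma+\Big(\frac{8}{3\pi^2}+o(1)\Big)\log\frac1\delta,\qquad\text{when }\ \log\frac1\gamma\ll\log\frac1\delta\ll\frac1\gamma .$$
Truncating the classical Poisson estimator gives the much larger second term $\sqrt{2\log(1/\delta)/\gamma}$. When the temperature is free, we show that the best exponent for transferring excess squared risk to the whole accuracy–deferral curve is $k/(2k+2)$.

## 1 Introduction

A predictor can often be made more reliable by passing some inputs to a person or a larger model. Learning to defer (L2D) asks which inputs to pass (Madras et al., 2018; Mozannar and Sontag, 2020). In its post-hoc form, both predictors are fixed and only a scorer is trained (Jitkrittum et al., 2023; Mao et al., 2023). The optimal rule thresholds the difference of the two conditional risks (Chow, 1970). Since budgets change, one would like a single scorer to be good at every threshold.

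Ideal distributions were introduced for rejection by Soen et al. (2024) and Soen (2025), and extended to deferral by Soen et al. (2026). Each predictor reweights the data towards inputs on which its loss is small. A class-probability estimation (CPE) loss then learns the density ratio (DR) of the two reweightings. The *marginal* ideal exponentiates the conditional risk and recovers Chow's rule at all costs. The *joint* ideal exponentiates the observed loss and can be estimated from one label. For general losses, the regret bound of the joint DR CPE loss contains a marginal–joint gap (Soen et al., 2026, Theorem 4.4). Those authors point to the single label per input as an obstacle to using the marginal loss. They leave open consistency for general losses and for several costs at once.

The closest earlier work on removing this obstacle is in Monte Carlo theory. The Poisson estimator is a nonnegative unbiased estimator of the exponential of a mean (Beskos et al., 2006; Jacob and Thiery, 2015). Bernoulli factories simulate more general functions (Keane and O'Brien, 1994; Holtz et al., 2011), and Dughmi et al. (2017) use them to sample Gibbs distributions from noisy rewards. These methods use an unbounded random number of samples. Aggarwal and Alman (2022) find the optimal degree for approximating an exponential by a polynomial, with absolute error and unrestricted coefficients. A density ratio needs relative error and nonnegative weights. To our knowledge, the best bound available for that problem at low temperature comes from truncating the Poisson estimator.

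Our contributions are the following.

- *Lower bounds below the threshold*: We prove a lower bound for all algorithms that sample the marginal ideal, and one for all choices of DR CPE weights. The second is asymptotically exact for $k\le 1/(2\gamma)$ (Theorems 3.1 and 3.2, Corollary 3.3).
- *The exact rate above the threshold*: The optimal error decays as $\exp(-(3\pi^2/8+o(1))(k-1/\gamma))$. We give both the construction and the matching lower bound (Theorem 4.1).
- *Consistency at all costs*: Repeated labels make the gap arbitrarily small for every bounded loss and all costs at once. No finite number of labels removes it, and we find the optimal regret exponent for each $k$ (Theorem 4.2 to Corollary 4.4).

## 2 Settings

An *instance* consists of a distribution $P$ on $\mathcal X\times\mathcal Y$, a model $h$, an expert $h^{(e)}$, and a task loss with values in $[0,1]$. Let $u(x)$ and $u^{(e)}(x)$ be the conditional risks of the two predictors, and let $g=u-u^{(e)}$ be the *gain* from deferring. Throughout, $L=1/\gamma$ is the inverse temperature.

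**Learning to Defer.** At cost $c$, a rejector $r:\mathcal X\to\{0,1\}$ has risk $\mathbb E[u-r(g-c)]$. This is minimized by Chow's rule $\mathbf 1[g\ge c]$. A scorer $s$ defines rejectors $r_\tau=\mathbf 1[s\le\tau]$. Its *curve regret* is the largest shortfall of its accuracy–deferral curve:
$$\operatorname{reg}(s)=\sup_\tau\ \sup_{r:\ \mathbb Er=\mathbb Er_\tau}\mathbb E[g\,(r-r_\tau)] .$$

**Repeated Labels.** The marginal ideal of $h$ is the distribution $Q_{\rm m}\propto e^{-Lu}P_{\rm x}$. Suppose that each input comes with $k$ conditionally independent labels. These give losses $\ell_{1:k}$ for the model and $\ell^{(e)}_{1:k}$ for the expert.

**Definition 2.1.** Given bounded measurable weights $a,a^{(e)}:[0,1]^k\to(0,\infty)$, the *$k$-label DR CPE loss* is
$$\mathbb E\big[a(\ell_{1:k})\,\lambda_{+1}(s(X))+a^{(e)}(\ell^{(e)}_{1:k})\,\lambda_{-1}(s(X))\big],$$
where $\lambda$ is strictly proper composite with increasing link $\Phi$. The weights have *temperature at most $1/L$* if $a(0,\dots,0)\ge e^{L}a(1,\dots,1)$.

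The joint loss of Soen et al. (2026) is the case $k=1$, $a(\ell)=a^{(e)}(\ell)=e^{-L\ell}$. Write $\bar a(x)$ and $\bar a^{(e)}(x)$ for the conditional means of the weights. By strict properness, the optimal scorer is an increasing function of $\bar a/\bar a^{(e)}$.

For $\{0,1\}$-valued losses, $\bar a(x)=A(u(x))$ for some $A$ in the cone
$$\mathcal B_k=\Big\{\sum_{j=0}^k a_j\binom kj u^j(1-u)^{k-j}:\ a_j\ge0\Big\}.$$
Conversely, given $A\in\mathcal B_k$, let $a(\ell_{1:k})=\mathbb E\,a_J$, where $J$ is a sum of independent Bernoulli$(\ell_i)$ variables. Then $\bar a(x)=A(u(x))$ for *every* loss in $[0,1]$. An arbitrarily small perturbation makes these weights strictly positive.

**Definition 2.2.** We study three optimal errors.

- The *weight error* is $\varepsilon_k(L)=\inf_{A\in\mathcal B_k}\sup_{u\in[0,1]}|\log A(u)+Lu|$.
- The *deferral error* $R_k(L)$ is the infimum, over weights of temperature at most $1/L$, of the supremum of $\operatorname{reg}(\bar a/\bar a^{(e)})$ over instances.
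- A *sampler* is any randomized algorithm that receives $n$ i.i.d. inputs with $k$ labels each and returns a point of $\mathcal X$. It may know $P_{\rm x}$, $h$ and the loss. The *sampling error* $T_k(L)$ is the infimum, over $n$ and samplers, of the supremum over instances of the total variation distance between the output law and $Q_{\rm m}$.

## 3 Lower Bounds Below the Inverse Temperature

An input with error probability $u$ looks flawless on $k$ labels with probability $(1-u)^k$. Accordingly, every $A\in\mathcal B_k$ satisfies
$$A(u)\ge(1-u)^kA(0).\tag{1}$$
The function $e^{-Lu}$ violates (1) when $k<L$. Additional inputs cannot compensate for this.

**Theorem 3.1.** If $k<L$, then
$$T_k(L)\ \ge\ \tanh\frac{L-k-k\log(L/k)}4\ \ge\ \tanh\frac{(L-k)^2}{8L}.$$

Thus the sampling error tends to $1$ once $L-k\gg\sqrt L$. Deferral asks for less than sampling, since only the ranking of inputs matters and the weights need not resemble exponentials. It nevertheless has the same threshold. Let $e_k(y)=\sum_{j\le k}y^j/j!$ for $y\ge0$.

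**Theorem 3.2.** For all $k\ge1$, $L>0$ and integers $m\ge2$,
$$1-\frac m{m-1}\,e^{-L/(km)}\ \le\ 2R_k(L)\ \le\ 1-\frac{2\,e_k^{-1}(e^{L/2})}{e_k^{-1}(e^{L})}.$$
The lower bound, divided by $m-1$, holds even if the weights are chosen with knowledge of the instance.

**Corollary 3.3.** Let $k\to\infty$ with $L/k\to\theta\in(0,\infty)$. Then $R_k(L)\to0$ if and only if $\theta\le1$. Moreover,
$$R_k(L)\to\begin{cases}\frac12-e^{-\theta/2}&\text{if }\theta\ge2,\\[2pt] \frac12(1-\theta e^{1-\theta})&\text{if }\theta=\frac m{m-1}\text{ for an integer }m\ge2.\end{cases}$$

The proof also shows that the joint loss has worst-case curve regret exactly $\frac12\tanh(L/4)$ on $\{0,1\}$-valued losses. The plug-in weight $\exp(-\frac Lk\sum_i\ell_i)$ ranks inputs as the joint weight does at inverse temperature $L/k$, so its regret decays only as $1/k$. At $\gamma=0.5$, the temperature in the experiments of Soen et al. (2026), these formulas give the following worst-case regrets.

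| Labels per input | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| Plug-in weights | 0.231 | 0.122 | 0.083 | 0.050 |
| Weights of Theorem 3.2 | 0.231 | 0.092 | 0.036 | 0.004 |

## 4 Density-Ratio Losses Above the Inverse Temperature

The truncated Poisson estimator is
$$a(\ell_{1:k})=e^{-L}\sum_{N=0}^k\frac{L^N}{N!}\prod_{i\le N}(1-\ell_i),\qquad \bar a=e^{-Lu}\,\mathbb P\big[\mathrm{Poi}(L(1-u))\le k\big].\tag{2}$$
Its weight error is still of constant order at $k=L+\sqrt L$. One might expect these Poisson fluctuations to be unavoidable. Our main result shows that they are not.

**Theorem 4.1.** Let $L\to\infty$ and $k=L+d$, with $d/\log L\to\infty$ and $d/L\to0$. Then each of $\varepsilon_k(L)$, $R_k(L)$ and $T_k(L)$ equals
$$\exp\Big(-\Big(\frac{3\pi^2}8+o(1)\Big)d\Big).$$

All three errors are nonincreasing in $k$, so this gives the label count in the abstract. In the same range, (2) has weight error $\exp(-o(d))$.

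The constant has two sources. After a change of variables, we are approximating a fixed function by a polynomial with nonnegative coefficients. The Taylor coefficients of that function stay positive up to about index $\frac32d$. An extremal problem for subharmonic functions then contributes a factor $\pi^2/4$.

> **Gibbs Sampling with Noisy Rewards:** The marginal ideal is a reference distribution tilted by a mean reward. Theorems 3.1 and 4.1 therefore also apply to selecting among sampled candidates when each can receive at most $k$ noisy evaluations. The lower bounds cover adaptive procedures, since a sampler holding all $k$ labels can simulate them.

At a fixed temperature the error eventually decays faster than exponentially in $k$, but it never vanishes.

**Theorem 4.2.** There is an absolute constant $c_0>0$ such that, whenever $k\ge L$,
$$(c_0L/k)^k\le R_k(L)\le(e^2L/k)^k .$$

**Consistency.** Accurate weights give a regret bound that holds at all costs simultaneously. The argument follows Theorem 4.4 of Soen et al. (2026).

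**Proposition 4.3.** Suppose that $|\log\bar a+Lu|\le\varepsilon$ and $|\log\bar a^{(e)}+Lu^{(e)}|\le\varepsilon$ everywhere, with $\varepsilon\le1$. Let $\lambda$ be $\beta$-strongly proper, and let $s$ have excess DR CPE risk $\mathcal E$. Let $\hat g$ be $-\gamma\operatorname{logit}\Phi^{-1}(s)$, clipped to $[-1,1]$. Then $\operatorname{reg}(s)$, and the regret of $\mathbf 1[\hat g\ge c]$ at every cost $c$, are at most
$$2\gamma\varepsilon+7\gamma e^{3/(2\gamma)}\sqrt{\mathcal E/\beta}.$$

Raising the temperature can reduce the bias, but it also flattens the density ratio that must be learned. This trade-off gives a lower bound with no restriction on temperature.

**Corollary 4.4.** Fix $k$ and let $\lambda_{\pm1}(s)=(s\mp1)^2$. Let $\Gamma_k(\mathcal E)$ be the infimum, over all weights with values in $(0,1]$, of the supremum of $\operatorname{reg}(s)$ over instances and scorers of excess risk at most $\mathcal E$. Then, for $0<\mathcal E\le1$,
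$$\Gamma_k(\mathcal E)=\Theta\big(\mathcal E^{k/(2k+2)}\big).$$

> **Expert-Comparison Estimation:** Regressing on $\ell-\ell^{(e)}$ (Jitkrittum et al., 2023) recovers $g$ from single labels. That method does not have the form of Definition 2.1. Our deferral bounds thus measure the price of giving each predictor its own reweighting and comparing the two by a ratio.

## 5 Conclusion

Closing the marginal–joint gap at a low temperature $\gamma$ takes $1/\gamma$ labels per input, plus a logarithmic term whose constant we have determined. Two questions remain: the limiting regret for general $L/k\in(1,2)$, and the exact error exponent when $k/L$ is a fixed constant above $1$.

## A Limitations

All lower bounds are worst case. If the conditional risk is smooth, a sampler can pool labels across nearby inputs and escape them. The deferral bounds concern losses of the form in Definition 2.1, and their hard instances use the top-2 error (Appendix B.1). Our proof of Theorem 4.1 does not give the weights in closed form, although minimizing the relative error is a semi-infinite linear program in the $k+1$ coefficients.

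## B Deferral and Sampling Bounds

### B.1 Helper Lemmas

For fixed weights, let $W$ be the supremum of $(g(x')-g(x))_+$ over all instances and all pairs of inputs such that $\bar a/\bar a^{(e)}$ is strictly smaller at $x$ than at $x'$.

**Lemma B.1.** The supremum of $\operatorname{reg}(\bar a/\bar a^{(e)})$ over instances is $W/2$.

*Proof.* If $\mathbb Er=\mathbb Er_\tau$, the sets $\{r>r_\tau\}$ and $\{r<r_\tau\}$ have equal mass, at most $1/2$. A gain on the first exceeds a gain on the second by at most $W$. Conversely, put mass $1/2$ on each input of a nearly extremal pair. ∎

An input has *type* $(u,v)$ if the model and expert losses are Bernoulli with means $u$ and $v$. Every type in $[0,1]^2$ occurs for the top-2 error. Indeed, take $\mathcal Y=\{0,1\}^2$, let the model select the two labels with $y_1=0$, and let the expert select those with $y_2=0$.

Let $A,A^{(e)}\in\mathcal B_k$ correspond to the weights, and put
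$$\phi(u)=\log\frac{A(0)}{A(u)},\qquad\phi^{(e)}(v)=\log\frac{A^{(e)}(0)}{A^{(e)}(v)}.$$
Types are deferred in decreasing order of their *priority* $\phi(u)-\phi^{(e)}(v)$. The next lemma is a stability argument in the manner of Hyers (1941).

**Lemma B.2.** If $W<1/8$ and $L'=\phi(1)>0$, then $|\phi(u)-L'u|\le8L'W$ on $[0,1]$.

*Proof.* Fix $\omega\in(W,1/8)$. Write $\Delta_I$ for the increment over an interval $I\subseteq[0,1]$. Suppose $|I|\ge|J|+\omega$. Comparing the type formed by the left endpoints with the type formed by the right endpoints gives $\Delta_I\phi\ge\Delta_J\phi^{(e)}$. Exchanging the roles of model and expert gives $\Delta_I\phi^{(e)}\ge\Delta_J\phi$. Using an interval of intermediate length, we get
$$|I|\ge|J|+2\omega\ \Longrightarrow\ \Delta_I\phi\ge\Delta_J\phi .$$
Split $[0,1]$ into $\lfloor1/(4\omega)\rfloor\ge1/(8\omega)$ equal intervals. One has increment at most $8L'\omega$, and hence so does every interval of length $2\omega$.

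If $|I|=|J|\le1/2$, extending $I$ by $2\omega$ shows that $\Delta_J\phi\le\Delta_I\phi+8L'\omega$. So all second differences of $\psi(u)=\phi(u)-L'u$ are at most $8L'\omega$ in absolute value.

Let $u_*$ maximize $|\psi|$ and let $t=\min(u_*,1-u_*)$. One of $\psi(u_*\pm t)$ is zero, so $2|\psi(u_*)|\le|\psi(u_*)|+8L'\omega$. Let $\omega\downarrow W$. ∎

**Lemma B.3.** Let $\mu$ be a probability measure on $[0,1]$, and let $\nu\propto e^{-Lu}\mu$ be normalized. Then
$$T_k(L)\ge\inf\Big\{\mathrm{TV}(A\mu,\nu):A\in\mathcal B_k,\ \textstyle\int A\,d\mu=1\Big\}.$$

*Proof.* Fix $n$ and a sampler. Let $P_{\rm x}$ be uniform on $N$ points, let the loss be binary, and draw the values $u(x)$ independently from $\mu$. By data processing and convexity, the sampler's worst-case error is at least the distance between two laws of $u(X)$, each averaged over the instance. In the first, $X\sim Q_{\rm m}$. In the second, $X$ is the output.

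The first law tends to $\nu$ in total variation as $N\to\infty$, by the law of large numbers for the normalizer. For the second, condition on the sampled inputs being distinct, which fails with probability at most $n^2/N$. Given the data, the posterior of $u(x)$ at a sampled input is proportional to $u^j(1-u)^{k-j}\mu(du)$ for some $j$. At an unsampled input it is $\mu$. The second law is a mixture of these posteriors, so it has a $\mu$-density in $\mathcal B_k$. ∎

### B.2 Proof of Theorem 3.1

Let $u_1=1-k/L$ and $G=Lu_1+k\log(1-u_1)=L-k-k\log(L/k)$. Choose $\mu$ on $\{0,u_1\}$ so that the odds of $u_1$ under $\nu$ are $e^{-G/2}$. By (1), its odds under any $A\mu$ are at least $e^{G/2}$. Lemma B.3 gives $T_k(L)\ge\tanh(G/4)$. Finally, $1-t+t\log t\ge(1-t)^2/2$ on $(0,1]$, so $G\ge(L-k)^2/(2L)$. ∎

### B.3 Proofs of Theorem 3.2 and Corollary 3.3

*Lower bound.* Put $v=1-e^{-L/(km)}$ and fix $0\le v'<v$. By (1), $\phi(v)\le L/m$ and $\phi^{(e)}(v')<L/m$. Let $u_i=v+i(1-v)/(m-1)$ for $0\le i\le m-1$. Since $\phi(1)\ge L$, some $i$ satisfies $\phi(u_{i+1})-\phi(u_i)\ge L/m$.

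The type $(u_{i+1},v')$ then has strictly higher priority than $(u_i,0)$. Its gain is smaller by $v'-(1-v)/(m-1)$. Let $v'\uparrow v$ and apply Lemma B.1.

The $2(m-1)$ candidate types do not depend on the weights. Taking the uniform distribution on all of them proves the last sentence of the theorem.

*Upper bound.* Let $y=e_k^{-1}(e^L)$, and give both predictors the weight
$$\sum_{N\le k}\frac{y^N}{N!}\prod_{i\le N}(1-\ell_i).$$
For every loss its conditional mean is $e_k(y(1-u))$. The function $e_k$ is log-concave, because $e^{-t}e_k(t)$ is the survival function of a log-concave gamma density. Hence $\phi$ is convex and increases from $0$ to $L$, and $\phi^{-1}$ is concave.

The gains of inputs with priority $t\ge0$ therefore fill the interval $[1-\phi^{-1}(L-t),\ \phi^{-1}(t)]$. Negative priorities are symmetric. The endpoints increase continuously with $t$, and the length is largest at $t=L/2$. Thus $W=2\phi^{-1}(L/2)-1$, which is the stated bound.

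For $k=1$ this equals $\tanh(L/4)$. In that case the weights are proportional to the joint weights on $\{0,1\}$-valued losses. ∎

*Corollary 3.3.* Stirling's formula for the largest term shows that $k^{-1}\log e_k(kt)$ tends to $t$ for $t\le1$, and to $1+\log t$ for $t\ge1$. So the upper bound on $2R_k(L)$ tends to
$$0\ \ (\theta\le1),\qquad1-\theta e^{1-\theta}\ \ (1\le\theta\le2),\qquad1-2e^{-\theta/2}\ \ (\theta\ge2).$$
The lower bound matches it when $\theta=m/(m-1)$, and with $m=2$ when $\theta\ge2$. For any $\theta>1$, choosing $m$ with $m/(m-1)\le\theta$ gives a positive limiting lower bound. ∎

### B.4 Proof of Theorem 4.2

We have $e_k^{-1}(e^{L/2})\ge L/2$. Since $e_k'\ge1$, we also have $e_k^{-1}(e^L)\le L+e^LL^{k+1}/(k+1)!$. Theorem 3.2 then gives $R_k(L)\le e^LL^k/k!\le(e^2L/k)^k$.

For the lower bound we may assume $W<1/(16k)$. Put $L'=\phi(1)\ge L$. Theorem 3.2 with $m=2$, applied at $L'$, forces $L'\le2k$. By Lemma B.2,
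$$|A(u)/A(0)-e^{-L'u}|\le e^{8L'W}-1\le16L'W .$$
We use Bernstein's classical bound: if $|f^{(k+1)}|\ge\kappa$ on $[0,1]$, then every polynomial of degree at most $k$ is at uniform distance at least $2\kappa\,4^{-k-1}/(k+1)!$ from $f$. It gives
$$W\ge\frac{e^{-2k}(L/4)^k}{32\,(k+1)!},$$
which proves the claim. ∎

## C The Sharp Rate

Throughout this appendix $k=L+d$, and limits are as in Theorem 4.1. Substitute $z=u/(1-u)$ and multiply by $(1+z)^k$. Then $\mathcal B_k$ becomes the set of polynomials of degree at most $k$ with nonnegative coefficients. The target, to be approximated in relative error on $[0,\infty)$, becomes
$$f=(1+z)^ke^{-Lz/(1+z)}=\sum_{N\ge0}e^{-L}\frac{L^N}{N!}(1+z)^{k-N}=f_++f_- .$$
Here $f_+$ collects the terms with $N\le k$ and corresponds to (2). Near zero,
$$\log f=dz+(L-k/2)z^2-(L-k/3)z^3+\cdots .$$
We regard all functions as functions of $\xi=z\sqrt{L/d}$. The expansion gives, locally uniformly in $\xi\in\mathbb C$ and for fixed $b>0$,
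$$\frac1d\log f(\xi)\to\frac{\xi^2}2,\qquad\log\frac{f(-b)}{f(b)}=2bd\sqrt{d/L}\,\Big(\frac23b^2-1+o(1)\Big).\tag{3}$$

The idea of studying positive coefficients through subharmonic functions and the inequality $|p(\xi)|\le p(|\xi|)$ appears in Bergweiler and Eremenko (2015). We also use the following theorem.

**Hörmander's theorem** (1990, Theorem 4.4.2). If $\varphi$ is subharmonic on $\mathbb C$ and $\int|q|^2e^{-\varphi}<\infty$, then $\bar\partial v=q$ has a solution with $\int|v|^2e^{-\varphi}(1+|\xi|^2)^{-2}\le\int|q|^2e^{-\varphi}$.

### C.1 Helper Lemmas

Let $m_j=\inf_{t>0}e^{dt^2/2}t^{-j}=(ed/j)^{j/2}$, with $m_0=1$. We write $[\xi^j]$ for a Taylor coefficient.

**Lemma C.1.** Fix $C>0$ and $c<3/2$. Then $[\xi^j]f_+\ge e^{-o(d)}m_j$ uniformly for $j\le Cd$, and $[\xi^j]f\ge e^{-o(d)}m_j$ uniformly for $j\le cd$.

*Proof.* Let $q_j(s)=s^{k-j}e^{-s}/(k-j)!$. For $j\le k$,
$$j!\,[z^j]f_+=\int_L^\infty(s-L)^jq_j(s)\,ds,\qquad j!\,[z^j]f=\int_0^\infty(s-L)^jq_j(s)\,ds .$$
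For the first identity, expand $s^{k-j}$ about $L$. For the second, expand $(s-L)^j$ and compare with $f=\sum_i(-Lz)^i(1+z)^{k-i}/i!$.

Stirling's formula gives $q_j(L\pm t)=\exp(-t^2/(2L)+o(d))$, uniformly for $j=O(d)$ and $t=O(\sqrt{dL})$. Integrating over $\sqrt{jL}+1\le t\le\sqrt{jL}+2$ shows that both
$$\frac1{j!}\int_0^\infty t^jq_j(L+t)\,dt\qquad\text{and}\qquad I_j:=\frac1{j!}\int_0^Lt^{j+1}q_j(L-t)\,dt$$
are at least $e^{-o(d)}(eL/j)^{j/2}$. After rescaling, this proves the first claim. It also proves the second for even $j$, where $[z^j]f\ge[z^j]f_+$.

For odd $j$ and $0<t<L$,
$$\frac{q_j(L+t)}{q_j(L-t)}-1\ \ge\ 2(k-j)\operatorname{artanh}\frac tL-2t\ \ge\ \frac{2t}L\Big(d-j+\frac{(k-j)t^2}{3L^2}\Big).$$
Let $\langle\cdot\rangle$ denote the average on $[0,L]$ with density proportional to $t^{j+1}q_j(L-t)$. Then
$$[z^j]f\ge\frac{2I_j}L\Big(d-j+\frac{k-j}{3L^2}\langle t^2\rangle\Big).$$
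Integrating the derivative of $t^{j+2}(L-t)^{k-j+1}e^t$ over $[0,L]$ gives
$$\langle t^2\rangle+(d+3)\langle t\rangle=(j+2)L .$$
Hence $\langle t\rangle\le\sqrt{(j+2)L}$ and $\langle t^2\rangle=jL+o(dL)$. The bracket above is therefore $d-\frac23j+o(d)$, which is at least $1$ for $j\le cd$ and large $L$. ∎

The next lemma solves a free boundary problem by the classical hodograph method. Write $\xi=\xi_1+i\xi_2$ and let
$$\Omega=\Big\{|\xi_2|<1,\ \ \xi_1>\tfrac2\pi(\xi_2\operatorname{artanh}\xi_2-1)\Big\}.$$
This is a finger-shaped neighbourhood of $[0,\infty)$ with its tip at $-2/\pi$.

**Lemma C.2.** There is a continuous $D:\mathbb C\to[0,2]$ such that:

1. $D=0$ outside $\Omega$, $D=1$ on $[0,\infty)$, and $D>0$ on $(-2/\pi,0]$;
2. $|\xi|^2/2-D$ is subharmonic on $\mathbb C$ and harmonic on $\Omega\setminus[0,\infty)$.

*Proof.* For $\operatorname{Re}t>0$ let
$$Z(t)=\frac2\pi\Big(t\arctan\frac1t-1\Big)=-\frac2\pi\int_0^1\frac{s^2\,ds}{t^2+s^2}.$$
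On the first quadrant $\operatorname{Im}Z>0$, and the boundary values are as follows.

- For real $t>0$, $Z$ increases from $-2/\pi$ to $0$.
- For $t=iy$ with $y>1$, $Z$ is real and decreases from $\infty$ to $0$.
- For $t=iy$ with $0<y<1$, $Z=\frac2\pi(y\operatorname{artanh}y-1)+iy$.

Thus $1/(Z+i)$ is continuous on the closed quadrant, including $\infty$, and injective on its boundary. By the argument principle, $Z$ maps the quadrant conformally onto the upper half of $\Omega$. By reflection, it maps the right half-plane onto $\Omega\setminus[0,\infty)$.

Let $F$ be the real part of a primitive of $-2Z^{-1}$, where $Z^{-1}$ is the inverse map. Normalize it by $F(-2/\pi)=0$. At $\xi=Z(t)$ we have $\nabla F=(-2\operatorname{Re}t,\ 2\operatorname{Im}t)$. Near $0$ this is $O(|\xi|^{-1/2})$, so $F$ is continuous there.

On $\partial\Omega$ the gradient is $(0,2\xi_2)$. Setting $F=\xi_2^2$ outside $\Omega$ therefore gives a function that is $C^1$ across $\partial\Omega$. Along $[0,\infty)$, $F$ is constant, with value
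$$-2\int_0^\infty tZ'(t)\,dt=2\int_0^\infty Z(t)\,dt=-\frac4\pi\int_0^1\frac{\pi s}2\,ds=-1 .$$
In $\Omega$, $F$ decreases in $\xi_1$ and increases in $|\xi_2|$, so $-1\le F\le\xi_2^2$. The decrease is strict on $(-2/\pi,0)$.

Off $[0,\infty)$, $F$ is $C^1$ with Laplacian $0$ or $2$ on the two sides of a smooth curve. On $[0,\infty)$ it attains its global minimum, so the sub-mean inequality holds there too. Hence $F$ is subharmonic. Take $D=\xi_2^2-F$, and note that $|\xi|^2/2-D=F+\operatorname{Re}(\xi^2)/2$. ∎

For $w>0$, put $U_w(\xi)=|\xi|^2/2-w^2D(\xi/w)$.

### C.2 Lower Bound on the Weight Error

Fix $w$ with $w^2>3\pi^2/8$, and choose $b$ with $\sqrt{3/2}<b<2w/\pi$. Suppose that $\varepsilon_k(L)\le e^{-w^2d}$ along a subsequence. Then some polynomial $p$ with nonnegative coefficients satisfies $|p-f|\le3e^{-w^2d}f$ on $[0,\infty)$.

The function $V=d^{-1}\log|p-f|$ is subharmonic on any fixed disc for large $L$. Since $|p(\xi)|\le p(|\xi|)$, (3) gives, locally uniformly,
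$$V\le|\xi|^2/2+o(1)\ \text{ on }\mathbb C,\qquad V\le\xi^2/2-w^2+o(1)\ \text{ on }[0,\infty).$$
The second part of (3) gives $f(-b)\ge(1+L^{-1/2})f(b)$. Therefore
$$|p(-b)-f(-b)|\ge f(-b)-p(b)\ge\frac{f(b)}{2\sqrt L},\qquad\text{so}\qquad V(-b)\ge\frac{b^2}2-o(1).\tag{4}$$

Consider the domain $(w\Omega\setminus[0,\infty))\cap\{\xi_1<S\}$, which contains $-b$. On its boundary,
$$V\le U_w+4w^2\operatorname{Re}e^{(\xi-S)/w}+o(1).$$
On $\partial(w\Omega)$ and on the slit, this holds because the added term is positive. On the cut $\xi_1=S$, it holds because $D\le2$ and $\cos1>1/2$. The right side is harmonic in the domain, so the maximum principle gives
$$V(-b)\le b^2/2-w^2D(-b/w)+4w^2e^{-S/w}+o(1).$$
Since $D(-b/w)>0$, this contradicts (4) for a large fixed $S$. ∎

### C.3 Upper Bound on the Weight Error

Fix $w>0$ with $w^2<3\pi^2/8$. Choose
$$2w/\pi<b_0<b_1<b<\sqrt{3/2},$$
and $\alpha,\alpha'>0$ with $\alpha+\alpha'/2=b^2$ and $\alpha+\alpha'<3/2$. We add two polynomial corrections to $f_+$.

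**Step 1: Euler summation of the missing part.** Let $M=2+\lceil\alpha d\rceil+\mathrm{Bin}(\lceil\alpha'd\rceil,1/2)$, and put
$$G_0(\xi)=\sum_j\mathbb P[M>j]\,([\xi^j]f_-)\,\xi^j,\qquad H=f_--G_0 .$$
The $j$th coefficient of $f_++G_0$ is $\mathbb P[M>j]\,[\xi^j]f+\mathbb P[M\le j]\,[\xi^j]f_+$. Since $M\le(\alpha+\alpha')d+4$, Lemma C.1 shows that all these coefficients are nonnegative. It also shows that, for every fixed $C$,
$$[\xi^j](f_++G_0)\ge e^{-o(d)}m_j\qquad(j\le Cd).\tag{5}$$

On $\operatorname{Re}\zeta\ge-b$, the function $f_-$ is analytic. Its defining series gives $|f_-(\zeta)|\le f_-(-b)\le f(-b)=e^{db^2/2+o(d)}$ there. Cauchy's formula for the Taylor remainder, with the line oriented downwards, gives
$$H(\xi)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=-b}f_-(\zeta)\,\mathbb E\big[(\xi/\zeta)^M\big]\frac{d\zeta}{\zeta-\xi}.$$
For $\xi_1\ge-b_1$, the integrand has modulus at most $e^{d\Theta+o(d)}(1+|\xi|)^4|\zeta|^{-2}$, where
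$$\Theta=\frac{b^2}2+\alpha\log\Big|\frac\xi\zeta\Big|+\alpha'\log\Big|\frac{1+\xi/\zeta}2\Big| .$$
With $t=|\xi|/b\ge|\xi/\zeta|$, we have
$$\Theta\le\frac{b^2}2+\alpha\log t+\alpha'\log\frac{1+t}2\le b^2\Big(t-\frac12\Big)\le\frac{|\xi|^2}2 .$$
Equality throughout would force $\xi=\zeta$, which is impossible. Moreover $\Theta\le b|\xi|$, and $\Theta\to-\infty$ as $|\zeta|\to\infty$ with $\xi$ bounded. By compactness, $\Theta\le(1-3\eta)|\xi|^2/2-3\eta$ for all sufficiently small $\eta>0$. Fix such an $\eta$. For large $L$,
$$|H(\xi)|\le\exp\big(d\,[(1-2\eta)|\xi|^2/2-2\eta]\big)\qquad(\xi_1\ge-b_1).\tag{6}$$

**Step 2: a correction with small coefficients.** Let $\chi$ be a smooth function of $\xi_1$ with values in $[0,1]$, equal to $0$ for $\xi_1\le-b_1$ and to $1$ for $\xi_1\ge-b_0$. Apply Hörmander's theorem with $q=H\bar\partial\chi$ and $\varphi=2d(1-\eta)U_w$. On the support of $\bar\partial\chi$ we have $U_w=|\xi|^2/2$. By (6), the solution satisfies
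$$\int|v|^2e^{-\varphi}(1+|\xi|^2)^{-2}=O(e^{-4\eta d}).$$

The function $G_1=\chi H-v$ is entire, and $v=H-G_1$ is analytic on $\xi_1>-b_0$. Apply the sub-mean inequality to $|G_1|^2$ and $|v|^2$ on discs of radius $1/d$. Using (3), (6) and the continuity of $U_w$, we obtain on every fixed compact set, for large $L$,
$$|G_1(\xi)|\le e^{d[(1-\eta)|\xi|^2/2-\eta]},\qquad|H(\xi)-G_1(\xi)|\le e^{-(1-\eta)w^2d}f(\xi)\ \ \text{if }\xi\ge0.\tag{7}$$
Averaging $G_1(\xi)$ with $\overline{G_1(\bar\xi)}$ preserves (7), so we may assume that $G_1$ has real coefficients.

Set $S_1=w\sqrt{2/\eta}$, $C=e^2S_1^2/2+w^2+2$ and $S_2=\sqrt{C+1}$. Cauchy's estimate at radius $\sqrt{j/((1-\eta)d)}$ gives
$$|[\xi^j]G_1|\le e^{-\eta d}(1-\eta)^{j/2}m_j\qquad(j\le Cd).\tag{8}$$
Let $\tilde G_1$ be the Taylor polynomial of $G_1$ of degree $\lfloor Cd\rfloor$, and let
$$p=f_++G_0+\tilde G_1 .$$
For large $L$ this polynomial has degree at most $k$. By (5) and (8), its coefficients are nonnegative.

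**Step 3: the error on the whole half-line.** We have $f-p=H-\tilde G_1$.

For $0\le\xi\le S_1$, Cauchy's estimate at radius $eS_1$ gives $|G_1-\tilde G_1|\le2e^{-(w^2+2)d}$. Since $f\ge1$ there, (7) gives $|f-p|\le2e^{-(1-\eta)w^2d}f$.

For $\xi\ge S_1$, use $0\le f_-\le1$ to get
$$|f-p|\le B(\xi):=1+\sum_j\big(|[\xi^j]G_0|+|[\xi^j]\tilde G_1|\big)\xi^j .$$
The coefficients of $f_-$ alternate in sign and $\deg G_0\le2d$. So the terms from $G_0$ sum to at most $f(-b)(\xi/b)^{2d}$ when $\xi\ge b$. If $\eta$ is small enough, this is at most $e^{d(1-\eta)\xi^2/2}$ for all $\xi\ge S_1$. Each term from $\tilde G_1$ obeys the same bound, by (8) and the definition of $m_j$. Hence, on $[S_1,S_2]$,
$$B/f\le e^{-\eta dS_1^2/2+o(d)}=e^{-w^2d+o(d)} .$$

Finally, $\xi f'(\xi)/f(\xi)=d\cdot u+Lu^2$, where $u=z/(1+z)$. This is increasing in $\xi$ and exceeds $Cd\ge\deg B$ at $\xi=S_2$. So $B/f$ is nonincreasing beyond $S_2$.

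We conclude that $\varepsilon_k(L)\le e^{-(1-\eta)w^2d+o(d)}$. Let $\eta\downarrow0$ and $w^2\uparrow3\pi^2/8$. ∎

### C.4 Proof of Theorem 4.1

Sections C.2 and C.3 prove the claim for $\varepsilon_k(L)$. We transfer it to the other two errors. Polynomial factors in $k$ do not matter, because $\log k=o(d)$.

*Deferral.* Give both predictors weights with error $\varepsilon<1/2$ at inverse temperature $L+1$. They have temperature at most $1/L$ and satisfy $W\le4\varepsilon/L$. Hence $R_k(L)\le2\varepsilon_k(L+1)/L$.

Conversely, suppose that weights of temperature at most $1/L$ have $W<1/8$. As in Section B.4, $L\le L'=\phi(1)\le2k$. The polynomial $A(uL/L')/A(0)$ lies in $\mathcal B_k$, since it corresponds to keeping each observed error with probability $L/L'$. Lemma B.2 then gives $\varepsilon_k(L)\le16kW$.

*Sampling.* Rejection sampling with weights of error $\varepsilon$ gives, as $n\to\infty$, a law within $2\varepsilon$ of $Q_{\rm m}$, uniformly over instances. So $T_k(L)\le2\varepsilon_k(L)$.

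Conversely, apply Lemma B.3 with $\nu$ uniform on $[0,1]$. Absorbing a normalizer into $A$, we must bound $\|\psi\|_1$ from below, where $\psi=Ae^{Lu}-1$ and $\int_0^1Ae^{Lu}\,du=1$.

Nikolskii's inequality states that $\|q\|_\infty\le(N+1)^2\|q\|_1$ on $[0,1]$ for polynomials of degree $N$. In particular $\|A\|_\infty\le(k+1)^2$. Replacing $e^{Lu}$ by $e_{10k}(Lu)$ changes $\psi$ by at most $(k+1)^2e^{-12k}$, and turns it into a polynomial of degree at most $11k$. Hence
$$\|\psi\|_\infty\le(11k+1)^2\|\psi\|_1+e^{-k}$$
for large $k$. Since $\|\psi\|_\infty\ge\frac12\min(1,\varepsilon_k(L))$ and $e^{-k}=o(\varepsilon_k(L))$, the lower bound follows. ∎

## D Consistency

### D.1 Proof of Proposition 4.3

Let $p=\bar a/(\bar a+\bar a^{(e)})$ and $\hat p=\Phi^{-1}(s)$. Strong properness gives
$$\mathcal E\ge\frac\beta2\,\mathbb E\big[(\bar a+\bar a^{(e)})(\hat p-p)^2\big]\ge\beta e^{-L-1}\,\mathbb E(\hat p-p)^2 .$$
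The map $t\mapsto-\gamma\operatorname{logit}t$, clipped to $[-1,1]$, is $4\gamma e^L$-Lipschitz. It sends $p$ to within $2\gamma\varepsilon$ of $g$. So $\mathbb E|\hat g-g|$ is at most the stated bound.

The rule $\mathbf 1[\hat g\ge c]$ maximizes $\mathbb E[(\hat g-c)r]$. Since $\hat g$ is nonincreasing in $s$, the rule $r_\tau$ maximizes $\mathbb E[\hat gr]$ among rejectors with the same rate. In both cases, replacing $\hat g$ by $g$ changes the comparison with any other rejector by at most $\mathbb E|\hat g-g|$. ∎

### D.2 Proof of Corollary 4.4

Put $L=\mathcal E^{1/(2k+2)}\le1$. The weights (2) lie in $(0,1]$ and have error at most $L^{k+1}$. Clipping a scorer to $[-1,1]$ does not increase its squared risk, and the resulting $\hat g$ is still nonincreasing in the original scorer. So the proof of Proposition 4.3 gives
$$\Gamma_k(\mathcal E)=O(L^k+\sqrt{\mathcal E}/L)=O(L^k).$$

For the lower bound, fix any weights. If $\phi(1)\ge L$, Theorem 4.2 shows that even the optimal scorer has worst-case regret at least $(c_0L/k)^k$.

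Otherwise let $N=\lceil L^{-k}\rceil$. Some $u$ satisfies
$$\phi(u+1/N)-\phi(u)<L/N\le\sqrt{\mathcal E}.$$
Put mass $1/2$ on each of the types $(u,0)$ and $(u+1/N,0)$. The optimal score is $\tanh(\frac12\log(\bar a/\bar a^{(e)}))$, so its value at the first type exceeds its value at the second by less than $\sqrt{\mathcal E}/2$.

Lower the first value by $\sqrt{\mathcal E}/2$. This costs at most $\mathcal E/4$ in excess risk, and the scorer now defers the input with the smaller gain first. Its curve regret is $1/(2N)\ge L^k/4$. ∎
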